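\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\K}{\bar{\mathbf{K}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bN}{\mathbf{N}}

\title{Sharp Spectral Thresholds for Global Uniform Collapse\\ in Fuzzy Relational Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
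Fuzzy relational clustering can return the uniform solution, in which every object belongs equally to all $c$ clusters. Costa and Thompson gave an eigenvalue condition under which this solution is a saddle point. Their analysis is local. We prove a global converse: for every fuzzifier function, a small enough normalised leading eigenvalue makes the uniform solution the unique global minimiser. For kernel dissimilarities we determine the best possible threshold in three regimes. With two clusters it equals the local threshold for a class of fuzzifiers that includes the standard choice $t(u)=u^2$. For smooth origin-sparse fuzzifiers and all large $c$ it is exactly $1-c\,t(1/c)/[(c-1)\,t(1/(c-1))]$, about $c$ times smaller than the local threshold. For the power fuzzifier we find its leading term as $c\to\infty$, for every exponent. For the complementary root fuzzifier with $m=2$ we obtain the exact threshold for every number of clusters.
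\end{abstract}

\noindent\emph{Keywords:} Fuzzy clustering, relational data, kernel functions, uniform collapse, global optimality

\section{Introduction}

Fuzzy Relational Clustering (FRC) assigns $n$ objects partial memberships in $c$ clusters, using only a matrix $\R$ of pairwise dissimilarities \cite{hathaway1989,kaufman1990}. For squared Euclidean distances and the power fuzzifier it reduces to Fuzzy $c$-Means (FCM). These methods can fail by returning the uniform solution, in which all memberships equal $1/c$. The failure is common in high dimensions \cite{winkler2011,tiwari2026}.

Yu et al.\ \cite{yu2004} found the eigenvalue condition that governs the local stability of the uniform solution of FCM. Costa and Thompson \cite{costa2026} extended it to arbitrary dissimilarities and arbitrary fuzzifier functions $t$. They showed that the uniform solution is a saddle point when $\lambda_{\max}(\F)>1/\kappa$, where $\F$ is a normalised Gram matrix and $\kappa$ depends on $t$ and $c$. They point out that their results are local. The corresponding local threshold for entropy-regularised $k$-means is the critical temperature of Rose et al.\ \cite{rose1990}. For that objective, a cruder sufficient condition for global optimality is given in \cite[Proposition 9(c)]{felix2026}. We know of no sharp global spectral criterion for FRC, or even for FCM.

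The distinction has practical consequences. If the uniform solution is only a local minimiser, a better initialisation can avoid it. If it is the unique global minimiser, the kernel or the fuzzifier has to change.

In this paper we give global criteria in terms of a spectral ratio $\mu$. It equals $\lambda_{\max}(\F)$ when $\R$ has constant row sums, and we show that $\lambda_{\max}(\F)$ itself cannot serve in general. Our first contribution is an explicit bound on $\mu$ below which the uniform solution is the unique global minimiser. It holds for every fuzzifier and needs no Euclidean structure (Theorem~\ref{thm:general}). Let $\tau^*(t,c)$ be the best such bound for kernel dissimilarities. Our second contribution is the identity $\tau^*(t,2)=1/\kappa$ for all quadratic fuzzifiers, and for the power and complementary root fuzzifiers with $1<m\le2$ (Theorem~\ref{thm:two}). With constant row sums, this makes the criterion of Costa and Thompson a necessary and sufficient condition for global optimality. Our third contribution is the threshold for more clusters (Theorems~\ref{thm:sparse} and~\ref{thm:power}):
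\begin{align*}
\tau^*(t,c)&=1-\frac{c\,t(1/c)}{(c-1)\,t(1/(c-1))} &&\text{if } t'(0)>0,\ t''(0)>0,\ c\ge c_0(t),\\
\lim_{c\to\infty}c\,\tau^*(t,c)&=\min\Big\{\tfrac12,\ (m-1)\big(1-2^{-1/(m-1)}\big)\Big\} &&\text{if } t(u)=u^m.
\end{align*}
For the complementary root fuzzifier with $m=2$, the value used in the experiments of \cite{costa2026}, one can take $c_0=3$.

Section~\ref{sec:frc} introduces the objective, recalls the local criterion and defines the global threshold. Section~\ref{sec:global} contains the theorems and their proofs, and Section~\ref{sec:conclusion} discusses their scope. Appendix~\ref{app:P} verifies a condition for the standard fuzzifiers.

\section{Fuzzy Relational Clustering}\label{sec:frc}

Let $\R$ be a symmetric non-negative $n\times n$ matrix with zero diagonal, and let $c\ge2$. FRC minimises
\begin{equation}\label{eq:J}
J(\U)=\sum_{i=1}^c\frac{\sum_{j,k=1}^n t(u_{ij})t(u_{ik})R_{jk}}{2\sum_{l=1}^n t(u_{il})}
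\end{equation}
over all $\U\in[0,1]^{c\times n}$ whose columns sum to one. An empty cluster contributes zero. The uniform solution $\U^*$ has all entries equal to $1/c$.

A fuzzifier function $t$ is continuous on $[0,1]$ with $t(0)=0$ and $t(1)=1$, and is $\mathcal C^2$ on $(0,1)$ with $t'>0$ and $t''>0$. The standard examples are the power fuzzifier $u^m$ ($m>1$), the quadratic fuzzifier $mu^2+(1-m)u$ ($0<m\le1$) \cite{klawonn2003a}, the exponential fuzzifier $(e^{mu}-1)/(e^m-1)$ ($m>0$) \cite{klawonn2003b}, and the complementary root fuzzifier $1-(1-u)^{1/m}$ ($m>1$) \cite{costa2026}. A fuzzifier is \emph{origin-sparse} if $t'(0)>0$. For real $x>1$ we write
\[
\zeta_x=t(1/x),\qquad \chi_x=t'(1/x),\qquad a_x=x\zeta_x,\qquad \beta_x=\chi_x/x-\zeta_x,
\]
and we set $a_1=1$. Then $\mathrm da_x/\mathrm dx=-\beta_x<0$. By strict convexity every column of $\U$ satisfies $\sum_it(u_{ij})\ge a_c$, with equality only if it is uniform.

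\subsection{The local criterion}

Let $\mathbf H=\mathbf I_n-\mathbf 1_n\mathbf 1_n^\top/n$ and define
\[
\K=-\tfrac12\mathbf{HRH},\qquad d_j=\bar K_{jj},\qquad \mathbf D=\operatorname{diag}(d_1,\dots,d_n),\qquad \F=\tfrac1n\mathbf D^{-1/2}\K\mathbf D^{-1/2}.
\]
We assume $\mathbf D\succ0$ throughout. We have $R_{jk}=d_j+d_k-2\bar K_{jk}$ and $J(\U^*)=a_c\sum_jd_j$. The $d_j$ are all equal exactly when $\R$ has constant row sums.

We call $\R$ a \emph{kernel dissimilarity} if $\K\succeq0$. In that case there are centred feature vectors $\bz_1,\dots,\bz_n$ with $\sum_j\bz_j=\mathbf 0$, $\bar K_{jk}=\langle\bz_j,\bz_k\rangle$ and $R_{jk}=\|\bz_j-\bz_k\|^2$.

Costa and Thompson \cite[Theorem 3.2]{costa2026} computed the second variation of $J$ at $\U^*$. For a perturbation with rows $\boldsymbol\delta_i$ it is $\sum_i\boldsymbol\delta_i^\top\Q\boldsymbol\delta_i$, where in our notation
\[
\Q=\frac{t''(1/c)}{2}\Big(\mathbf D-\frac{\kappa}{n}\K\Big),\qquad \kappa=\frac{2\chi_c^2}{\zeta_c\,t''(1/c)}.
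\]
Their theorem states that $\U^*$ is a saddle point if $\lambda_{\min}(\Q)<0$, that is, if $\lambda_{\max}(\F)>1/\kappa$.

\subsection{Global uniform collapse}

We say that \emph{global collapse} occurs if $\U^*$ is the unique global minimiser of $J$. Define
\[
\mu=\frac{\lambda_{\max}(\K)}{n\min_jd_j},\qquad\text{so that}\qquad
\lambda_{\max}(\F)\le\mu\le\frac{\max_jd_j}{\min_jd_j}\,\lambda_{\max}(\F).
\]
The \emph{global threshold} $\tau^*(t,c)$ is the largest $\lambda$ such that global collapse occurs for every kernel dissimilarity, of any size, with $\mu<\lambda$. We also put
\[
\lambda_c=1-a_c/a_{c-1}\in(0,1).
\]
The next proposition explains why we use $\mu$, and bounds $\tau^*$ from above.

\begin{proposition}\label{prop:examples}
Fix $t$ and $c$.
\begin{itemize}
\item[(a)] There is a sequence of kernel dissimilarities with $\lambda_{\max}(\F)\to0$ and $\min J/J(\U^*)\to0$.
\item[(b)] We have $\tau^*(t,c)\le\min\{1/\kappa,\lambda_c\}$. This remains true if only dissimilarities with constant row sums are admitted.
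\end{itemize}
\end{proposition}

\begin{proof}
Let $\be$ be a unit vector, and let $\mathbf s_1,\dots,\mathbf s_N$ be unit vectors forming a centred regular simplex orthogonal to $\be$. Then $\sum_j\mathbf s_j\mathbf s_j^\top$ is $N/(N-1)$ times an orthogonal projection.

(a) Take the $N$ points $\mathbf s_j-N^{-1/4}\be$ and the point $N^{3/4}\be$. The non-zero eigenvalues of $\F$ are those of $n^{-1}\sum_j\bz_j\bz_j^\top/d_j$, so $\lambda_{\max}(\F)\le N^{-1/2}+1/(N-1)$. Also $J(\U^*)\ge a_cN^{3/2}$. Putting the last point alone in one cluster, and sharing the others equally among the remaining clusters, costs $a_{c-1}N$.

(b) Let $\lambda=r/N\in(0,1)$ be rational. Take $r$ copies of $\be$ and the $N$ points $\sqrt{1-\lambda^2}\,\mathbf s_j-\lambda\be$. These $n=N(1+\lambda)$ unit vectors sum to zero. The non-zero eigenvalues of their covariance matrix are $\lambda$ and $(1-\lambda)/(N-1)\le\lambda$. Hence $\mu=\lambda_{\max}(\F)=\lambda$, and $\U^*$ is a saddle point if $\lambda>1/\kappa$. Now put the copies of $\be$ in one cluster and share the other points equally among the remaining clusters. The cost is $a_{c-1}N(1-\lambda^2)=na_{c-1}(1-\lambda)$, which is less than $J(\U^*)=na_c$ if $\lambda>\lambda_c$.
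\end{proof}

\section{Global stability analysis}\label{sec:global}

In this section we rescale $\R$ so that $\min_jd_j=1$. We regard $d$, $\bz$ and the rows $u_i$ of $\U$ as functions of a uniformly random object $j$. The symbols $\E$, $\Var$ and $\Prb$ refer to this choice.

\subsection{A condition for arbitrary fuzzifiers and dissimilarities}

For a weight function $g\ge0$ define
\[
I(g)=\E[gd]-\frac{g^\top\K g}{n^2\,\E g},\qquad \cV(g)=\frac{\Var g}{\E g},
\]
with $I(0)=\cV(0)=0$. Substituting $R_{jk}=d_j+d_k-2\bar K_{jk}$ into \eqref{eq:J} gives $J(\U)=n\sum_iI(t(u_i))$. Since $\K\mathbf 1_n=\mathbf 0$, every real function $h$ satisfies $h^\top\K h\le n^2\mu\Var h$. Rayleigh bounds of this kind underlie the spectral relaxation of $k$-means \cite{zha2001}. For a kernel dissimilarity we obtain
\begin{equation}\label{eq:rayleigh}
\|\E[h\bz]\|^2\le\mu\Var h,\qquad \E\langle\bz,\bw\rangle^2\le\mu\quad\text{for }\|\bw\|=1.
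\end{equation}
In that case also $I(g)=\min_{\bv}\E[g\|\bz-\bv\|^2]$, so $I$ is non-decreasing in $g$. We will get sharp constants by lowering the weights before applying \eqref{eq:rayleigh}.

\begin{lemma}\label{lem:basic}
\emph{(a)} Let $g_i=t(u_i)$. For a kernel dissimilarity, allow more generally any $0\le g_i\le t(u_i)$ with $\sum_ig_i\ge a_c$ at every object. Then
\[
\frac{J(\U)-J(\U^*)}{n}\ge X-\mu\sum_i\cV(g_i),\qquad\text{where } X=\sum_i\E g_i-a_c.
\]
\emph{(b)} If $0\le g\le L$ and $\zeta>0$, then $\cV(g)\le(4L/\zeta)\,\E(\sqrt g-\sqrt\zeta)^2$.
\end{lemma}

\begin{proof}
(a) We have $I(t(u_i))\ge I(g_i)\ge\E[g_id]-\mu\cV(g_i)$. Moreover $\E[(\sum_ig_i-a_c)d]\ge X$, because $d\ge1$.

(b) We may assume $g\not\equiv0$. Then
\[
\E(\sqrt g-\sqrt\zeta)^2\ge\zeta\min_{x\in\mathbb R}\E(x\sqrt g-1)^2=\zeta\Var(\sqrt g)/\E g.
\]
Squaring is $2\sqrt L$-Lipschitz on $[0,\sqrt L]$, so $\Var g\le4L\Var(\sqrt g)$.
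\end{proof}

Taking the infimum over non-uniform probability vectors $(u_1,\dots,u_c)$, define
\[
\theta=\inf\frac{\sum_it(u_i)-a_c}{\sum_i\big(\sqrt{t(u_i)}-\sqrt{\zeta_c}\big)^2}.
\]
The ratio is continuous and positive, and it tends to $4/\kappa$ at the uniform vector. Hence $\theta>0$.

\begin{theorem}\label{thm:general}
For every fuzzifier $t$, every $c\ge2$ and every dissimilarity matrix with $\mathbf D\succ0$, global collapse occurs if $\mu<\theta\zeta_c/4$. For kernel dissimilarities it also occurs if $\mu<\min\{\theta,1/3\}/(8c)$.
\end{theorem}

\begin{proof}
Let $\U\ne\U^*$. Lemma~\ref{lem:basic} with $g_i=t(u_i)$, $L=1$ and $\zeta=\zeta_c$ gives $J(\U)-J(\U^*)\ge nX(1-4\mu/(\theta\zeta_c))$. Since $X>0$, the first claim follows.

For the second, take $L=2a_c$ and $g_i=\min\{t(u_i),L\}$. At an object where some weight has been lowered, $\sum_ig_i\ge2a_c$, and so
\[
\sum_i(\sqrt{g_i}-\sqrt{\zeta_c})^2\le\sum_ig_i+a_c\le3\Big(\sum_ig_i-a_c\Big).
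\]
At the other objects the definition of $\theta$ applies. Thus $X>0$ and $\sum_i\cV(g_i)\le8cX/\min\{\theta,1/3\}$, and Lemma~\ref{lem:basic}(a) finishes the proof.
\end{proof}

\subsection{The exact threshold for two clusters}

For $c=2$ consider the condition
\begin{equation}\label{eq:P}
\kappa\ge4\qquad\text{and}\qquad
\frac{t(u)+t(1-u)}{2\zeta_2}\ge1+\frac1\kappa\left(\frac{t(u)-t(1-u)}{2\zeta_2}\right)^2\quad\text{for } u\in[0,1].\tag{P}
\end{equation}
For every fuzzifier the two sides of the second inequality agree to second order at $u=1/2$. Appendix~\ref{app:P} shows that \eqref{eq:P} holds for all quadratic fuzzifiers, and for the power and complementary root fuzzifiers with $1<m\le2$.

\begin{theorem}\label{thm:two}
Let $c=2$ and let $t$ satisfy \eqref{eq:P}. Then global collapse occurs for every kernel dissimilarity with $\mu\le1/\kappa$. Consequently $\tau^*(t,2)=1/\kappa$.
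\end{theorem}

\begin{proof}
The second statement follows from the first and Proposition~\ref{prop:examples}(b). Put $\lambda=1/\kappa\le1/4$, and let $\xi_-\le\xi_+$ be the roots of $\lambda x^2-x+1$. Then $1<\xi_-\le2$ and $\lambda\xi_-\le1/2\le\lambda\xi_+$.

Let $\U\ne\U^*$, and let $\xi$ be the function $(t(u_1)-t(u_2))/(2\zeta_2)$ clipped to $[-\xi_-,\xi_-]$. Then $\xi\not\equiv0$. The weights $1+\lambda\xi^2+\xi$ and $1+\lambda\xi^2-\xi$ are non-negative, and they are at most $t(u_1)/\zeta_2$ and $t(u_2)/\zeta_2$ respectively. Where there is no clipping this is \eqref{eq:P}. Where there is clipping the new weights are $2\xi_-$ and $0$, while the larger old weight exceeds $2\xi_-$.

Introduce the moments
\[
k=\E\xi,\quad q=\E\xi^2,\quad V=q-k^2,\quad Z=\E[\xi^2(d-1)],\quad \be=\E[\xi\bz],\quad \bp=\E[\xi^2\bz],
\]
and let $\sigma=1+\lambda q$. By monotonicity of $I$,
\[
\frac{J(\U)-J(\U^*)}{2n\zeta_2}\ge\mathcal E:=\lambda q+\lambda Z-\frac{\|\lambda\bp+\be\|^2}{2(\sigma+k)}-\frac{\|\lambda\bp-\be\|^2}{2(\sigma-k)}.
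\]
If $\xi$ is constant the last two terms are absent and $\mathcal E>0$. So assume $V>0$, and put
\[
s=\lambda\sigma,\qquad \Gamma=\sigma^2-q,\qquad \Pi=\sigma^2-k^2=\Gamma+V,\qquad S=\lambda^2q^2+\lambda k^2,\qquad \bN=s\bp-k\be.
\]
From $0<q\le\xi_-^2$ we get $\sigma\le\xi_-$ and $\lambda<s\le1/2$. Also $\Gamma=(\xi_--\sigma)(\xi_+-\sigma)\ge0$, so $\Pi>0$. The two fractions in $\mathcal E$ add up to $\|\be\|^2/\sigma+\|\bN\|^2/(\sigma\Pi)$. Therefore
\begin{equation}\label{eq:E}
\sigma\mathcal E=S+sZ+\big(\lambda V-\|\be\|^2\big)-\|\bN\|^2/\Pi.
\end{equation}
Here $Z\ge0$, and $\|\be\|^2\le\lambda V$ by \eqref{eq:rayleigh}. Since $\E\bz=\mathbf 0$, we can write $\bN=\E[(\xi-k)(s\xi-(1-s)k)\bz]$. So \eqref{eq:rayleigh} also gives
\begin{equation}\label{eq:lip}
\|\bN\|\le\sqrt{\lambda V}\,\big(s\xi_-+(1-s)|k|\big).
\end{equation}
We show that $\mathcal E>0$ in three cases. Each applies the Cauchy--Schwarz inequality with the vector $(\lambda q,\sqrt\lambda\,|k|)$, whose squared length is $S$.

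\emph{Case 1: $q\ge\xi_-$.} By \eqref{eq:lip},
\[
\|\bN\|^2\le SV\big[s\sigma\xi_-^2/q^2+(1-s)^2\big].
\]
We have $\sigma\xi_-/q=\xi_-/q+\lambda\xi_-\le3/2$, $\xi_-/q\le1$ and $(1-s)^2\le1-3s/2$. So the bracket is at most $1$. Equality would require both $q=\xi_-$ and $s=1/2$, but $q=\xi_-$ forces $s\le3/8$. Hence $\|\bN\|^2<S\Pi$, and $\mathcal E>0$.

\emph{Case 2: $q<\xi_-$ and $\sigma^2<q(\xi_+-\sigma)$.} Here $\sigma<\xi_-$. By \eqref{eq:rayleigh}, $\|\bp\|^2\le\lambda q(\xi_-^2-q)=q(\xi_--\sigma)$. From $\|\bN\|\le s\|\bp\|+|k|\sqrt{\lambda V}$ we get
\[
\|\bN\|^2\le S\big[\sigma^2(\xi_--\sigma)/q+V\big]<S(\Gamma+V)=S\Pi,
\]
and again $\mathcal E>0$.

\emph{Case 3: $q<\xi_-$ and $\sigma^2\ge q(\xi_+-\sigma)$.} Now $\sigma\le1+\lambda\xi_-\le3/2$ and $s\le3/8$. The factorisation of $\Gamma$ shows that it decreases with $q$, so
\[
\Gamma\ge(1+\lambda\xi_-)^2-\xi_-=\lambda\big[1+(\xi_--1)(2-\xi_-)\big]\ge\lambda.
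\]
It follows that $\Pi\ge2\sqrt{\lambda V}$ and $q\Pi=\Gamma k^2+\sigma^2V\ge2\sigma|k|\sqrt{\lambda V}$. The inequality $q\le\sigma^2$ is the same as $(1-s)q\le\sigma$. Hence \eqref{eq:lip} gives
\[
\alpha:=\frac{\|\bN\|}{\Pi}\le\frac{s\xi_-}{2}+\frac{(1-s)q}{2\sigma}\le\frac38+\frac12=\frac78.
\]
We may assume $\bN\ne\mathbf 0$. Let $\bw=\bN/\|\bN\|$, $y=\langle\bz,\bw\rangle$ and $e=\langle\be,\bw\rangle$. For every real $\xi_0$ and at every object,
\begin{equation}\label{eq:point}
2\alpha(\xi-\xi_0)^2(y-1)\le\xi^2(d-1)+2\alpha\xi_0^2y^2.
\end{equation}
This is clear if $y\le1$. If $y>1$, then $d\ge y^2$, and Cauchy--Schwarz reduces \eqref{eq:point} to $2\alpha/(y+1)+(y-1)/y^2\le1$. This says $2\alpha\le y+y^{-2}$, which holds because $y+y^{-2}\ge3\cdot4^{-1/3}>7/4$.

Put $\omega=1/(1+\lambda)$ and $\xi_0=\omega(k-e)$. Averaging \eqref{eq:point}, with $\E y=0$ and $\E y^2\le\lambda$, yields
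\[
\langle\bp,\bw\rangle\le q-\omega(k-e)^2+Z/(2\alpha).
\]
Let $N_0=s[q-\omega(k-e)^2]-ke$. Then $2\alpha\|\bN\|\le2\alpha N_0+sZ$, and so
\begin{equation}\label{eq:N0}
\|\bN\|^2/\Pi=2\alpha\|\bN\|-\Pi\alpha^2\le sZ+N_0^2/\Pi.
\end{equation}

It remains to compare $N_0^2$ with $S\Pi$. Since $e^2\le\lambda V$, the point $(x_1,x_2)=(k^2/q,e^2/q)$ lies in the triangle with vertices $(0,0)$, $(1,0)$ and $(0,\lambda)$. We have $N_0=sq(1-\omega x_1-\omega x_2)-(1-2s\omega)ke$. Cauchy--Schwarz gives $N_0^2-S\Pi\le S\sigma^2f(x_1,x_2)$, where
\[
f(x_1,x_2)=(1-\omega x_1-\omega x_2)^2+Cx_2+\frac{q}{\sigma^2}x_1-1,\qquad C=\frac{(1-2s\omega)^2q}{\lambda\sigma^2}.
\]
With its coefficients held fixed, $f$ is convex and $f(0,0)=0$. Next, $f(1,0)=(\lambda\omega)^2-\Gamma/\sigma^2\le\lambda/4-4\lambda/9<0$. For the third vertex, the hypothesis of this case gives $q/(\lambda\sigma^2)\le2/(1-2s)$. We also have $\lambda\le1-2s<1-2\lambda$, and $(x+\lambda)^2/x$ is strictly increasing for $x\ge\lambda$. Thus
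\[
C\le2\omega^2\frac{(1-2s+\lambda)^2}{1-2s}<2\omega^2\frac{(1-\lambda)^2}{1-2\lambda}\le\omega^2(2+\lambda),
\]
and $f(0,\lambda)=\omega^2+C\lambda-1<0$. Therefore $N_0^2\le S\Pi$, strictly unless $k=e=0$. By \eqref{eq:E} and \eqref{eq:N0}, $\mathcal E\ge0$.

Suppose $\mathcal E=0$. Then $k=e=\xi_0=0$, $\|\be\|^2=\lambda V>0$, and \eqref{eq:point} is an equality at every object. Wherever $\xi\ne0$ we then have $2\alpha(y-1)=d-1$. As $0<\alpha<1$ and $d\ge\max\{1,y^2\}$, this forces $y=d=1$, that is, $\bz=\bw$. Hence $\be=k\bw=\mathbf 0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $c=2$, let $t$ satisfy \eqref{eq:P}, and let $\R$ be a kernel dissimilarity with constant row sums. Then $\U^*$ is the unique global minimiser of $J$ if and only if $\lambda_{\min}(\Q)\ge0$.
\end{corollary}

\begin{proof}
Here $\mu=\lambda_{\max}(\F)$. Combine Theorem~\ref{thm:two} with the local criterion.
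\end{proof}

In this setting a uniform solution that is not a saddle point beats every other partition. This includes the case $\lambda_{\min}(\Q)=0$, where the second variation is inconclusive. For FCM with $1<m\le2$ the condition is $\lambda_{\max}(\F)\le(m-1)/(2m)$, which is the threshold of Yu et al.\ \cite{yu2004}.

\subsection{The exact threshold for origin-sparse fuzzifiers}

With more clusters it becomes cheap to give up one cluster to a small group of objects, as in Proposition~\ref{prop:examples}(b). We now show that this mechanism determines the threshold. For an integer $b\ge2$, let $\eta_b\ge0$ be the largest number such that
\begin{equation}\label{eq:eta}
t(u)\ge\chi_bu-\beta_b+\eta_b\,(t(u)-\zeta_b)^2\qquad\text{for all }u\in[0,1].
\end{equation}
The line $\chi_bu-\beta_b$ is the tangent to $t$ at $1/b$.

\begin{lemma}\label{lem:peel}
Let $c\ge3$, $\lambda=\lambda_c$, $0<\eta\le\eta_c$ and $0<u_*<1$. Put
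\[
\epsilon_0=\frac{(c-1)\lambda}{\eta\,t(u_*)},\qquad \gamma_0=1-(1+\lambda)\epsilon_0.
\]
Suppose that $c\lambda<\eta a_c$ and $\epsilon_0\le1/2$. Suppose also that for each $k\in\{1,\dots,c-1\}$ there is an integer $b$ with $\max\{2,c-k\}\le b\le c-1$ such that
\begin{itemize}
\item[(i)] $(1-\lambda)\eta_b\ge\eta$ and $t(u_*)\ge a_b$;
\item[(ii)] $(1+\lambda)g+\eta g(a_b-g)\ge\chi_bu$ whenever $0\le u\le u_*$ and $g=\min\{t(u),a_b\}$;
\item[(iii)] $a_b(1-k\lambda)+\gamma_0(b+k-c)\beta_b\ge a_c$.
\end{itemize}
Then $\tau^*(t,c)=\lambda_c$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:examples}(b), only the lower bound is needed. Let $\mu<\lambda$ and $\U\ne\U^*$. We construct weights $g_i$ as in Lemma~\ref{lem:basic}(a) with $X>0$ and
\begin{equation}\label{eq:goal}
\sum_i\big(\E g_i-\lambda\cV(g_i)\big)\ge a_c.
\end{equation}
This suffices, because then $X-\mu\sum_i\cV(g_i)\ge(1-\mu/\lambda)X>0$.

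\emph{Selecting the light clusters.} Start with $\Omega=\{1,\dots,n\}$. While some unselected cluster $i$ has $\E[t(u_i)1_\Omega]<\lambda/\eta$, select it, put $A_i=\{j\in\Omega:u_{ij}>u_*\}$, and remove $A_i$ from $\Omega$. Let $k$ be the number of selected clusters. From now on $\Omega$ is the final set, and $\epsilon=1-\Prb(\Omega)$. By construction,
\[
\E[t(u_i)1_{A_i\cup\Omega}]<\lambda/\eta\ \text{ if $i$ is selected},\qquad
\E[t(u_i)1_\Omega]\ge\lambda/\eta\ \text{ otherwise}.
\]
Note that $t(u_*)>a_c$ by (i). If $k=c$, summing the first inequality over $i$ would give $a_c<c\lambda/\eta$. So $k\le c-1$. The same inequality gives $\Prb(A_i)\le\lambda/(\eta t(u_*))$, whence $\epsilon\le\epsilon_0$.

If $k=0$, take $g_i=t(u_i)$, so that $X>0$. Since $\lambda/\E g_i\le\eta_c$, inequality \eqref{eq:eta} gives $\E g_i-\lambda\cV(g_i)\ge\chi_c\E u_i-\beta_c$. These bounds sum to $\chi_c-c\beta_c=a_c$, proving \eqref{eq:goal}.

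If $k\ge1$, take the corresponding $b$ and set
\[
g_i=a_b1_{A_i}+\min\{t(u_i),a_b\}1_\Omega\ \text{ if $i$ is selected},\qquad g_i=t(u_i)1_\Omega\ \text{ otherwise}.
\]
Then $g_i\le t(u_i)$ by (i). Wherever a weight has been lowered, $\sum_ig_i\ge a_b>a_c$. So the weights are admissible and $X>0$. Put $\gamma=1-(1+\lambda)\epsilon\ge\gamma_0$. Since $\epsilon\le1/2$, we have $(1-\lambda)(1-\epsilon)\le\gamma\le1-\epsilon$. We write $\E'$ and $\Var'$ for moments conditional on $\Omega$.

\emph{A selected cluster.} Here $\E g_i<\lambda/\eta$, and $u_i\le u_*$ on $\Omega$. By (ii),
\begin{align*}
\E g_i-\lambda\cV(g_i)&=(1+\lambda)\E g_i-\lambda a_b+\frac{\lambda}{\E g_i}\E[g_i(a_b-g_i)]\\
&\ge(1+\lambda)a_b\Prb(A_i)-\lambda a_b+\gamma\chi_b\E'u_i.
\end{align*}
The final bound is trivially true if $g_i\equiv0$.

\emph{An unselected cluster.} Here $\lambda/\E'g_i\le(1-\epsilon)\eta\le\gamma\eta_b$ by (i). Averaging \eqref{eq:eta} over $\Omega$ gives
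\[
\E g_i-\lambda\cV(g_i)=\gamma\,\E'g_i-\lambda\frac{\Var'g_i}{\E'g_i}\ge\gamma(\chi_b\E'u_i-\beta_b).
\]

We add these bounds and use $\chi_b=a_b+b\beta_b$. The left side of \eqref{eq:goal} is at least
\[
(1-\gamma)a_b-k\lambda a_b+\gamma\chi_b-\gamma(c-k)\beta_b=a_b(1-k\lambda)+\gamma(b+k-c)\beta_b,
\]
and (iii) finishes the proof.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $t$ be a fuzzifier that is $\mathcal C^2$ on $[0,1)$, with $t'(0)>0$ and $t''(0)>0$. There is $c_0(t)$ such that
\[
\tau^*(t,c)=1-\frac{c\,t(1/c)}{(c-1)\,t(1/(c-1))}\qquad\text{for all }c\ge c_0(t).
\]
For $t(u)=1-\sqrt{1-u}$ one can take $c_0=3$.
\end{theorem}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:peel}, writing $\lambda=\lambda_c$.

\emph{General $t$.} Let $\alpha=t'(0)\in(0,1)$ and $\delta=t''(0)/2$. As $x\to\infty$, both $a_x$ and $\chi_x$ decrease to $\alpha$, and
\[
\beta_x=\int_0^{1/x}ut''(u)\,\mathrm du\sim\frac{\delta}{x^2},\qquad
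\frac{\mathrm d\beta_x}{\mathrm dx}=-\frac{t''(1/x)}{x^3}\sim-\frac{2\delta}{x^3}.
\]
In particular $\lambda\sim\delta/(\alpha c^2)$. The ratio $[t(u)-t(w)-t'(w)(u-w)]/(t(u)-t(w))^2$ extends to a positive continuous function on $[0,1]\times[0,1/2]$. So we can fix $\eta>0$ with $\eta_b\ge2\eta$ for all $b\ge2$. Fix also $u_*<1$ with $t(u_*)>\alpha$. Then $c\lambda\to0$, $\epsilon_0\to0$ and $\gamma_0\to1$ as $c\to\infty$.

Given $k$, put $l=\min\{k,\lfloor c/2\rfloor\}$ and $b=c-l$. Since $b\ge c/2$, the estimates below are uniform in $k$. Condition (i) holds for large $c$.

For (ii), let $t(u_0)=\alpha/2$. On $[0,u_0]$ the left side of (ii) is at least $\alpha(1+\eta\alpha/2)u$. On $[u_0,u_*]$ it is at least $g\ge u\min\{t(u_0)/u_0,\ \alpha/u_*\}$. These coefficients of $u$ are constants larger than $\alpha$, so they exceed $\chi_b$ for large $c$.

The left side of (iii) equals $a_b(1-l\lambda)+(k-l)(\gamma_0\beta_b-\lambda a_b)$. If $k>l$, then $b=\lceil c/2\rceil$ and $\gamma_0\beta_b/(\lambda a_b)\to4$. So the second term is non-negative for large $c$. The second derivative of $1/a_x$ is $a_x^{-2}\,\mathrm d\beta_x/\mathrm dx+2\beta_x^2a_x^{-3}$, which is negative for large $x$. By concavity, $1/a_c-1/a_b\ge l(1/a_c-1/a_{c-1})$. This is the inequality $a_b(1-l\lambda)\ge a_c$, and (iii) follows.

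\emph{The case $t(u)=1-\sqrt{1-u}$.} Here $u=2g-g^2$ when $g=t(u)$. It follows that \eqref{eq:eta} is an identity with $\eta_b=\chi_b$. With $y=\sqrt{1-1/x}$ we have
\[
a_x=\frac1{1+y},\qquad \chi_x=\frac1{2y},\qquad x^2\beta_x=\chi_xa_x^2.
\]
All three decrease with $x$, the first two exceed $1/2$, and $a_x/\chi_x$ increases. For every $k$ choose $b=c-1$, $\eta=\chi_c$ and $u_*=a_b/\chi_b$. Then $t(u_*)=1-a_b/\sqrt b$. This equals $a_2$ if $b=2$, and exceeds $2/3>a_b$ if $b\ge3$. Also $(1-\lambda)\chi_b=a_c\chi_b/a_b\ge\chi_c$. So (i) holds.

If $t(u)\ge a_b$, then (ii) follows from $\chi_bu_*=a_b$. Otherwise it follows from $1+\lambda+\chi_c(a_b-g)\ge\chi_b(2-g)$, and since $\chi_b>\chi_c$ it is enough to check this at $g=0$. The left side of (iii) is $a_c+(k-1)(\gamma_0\beta_b-\lambda a_b)$. It therefore remains to check
\begin{equation}\label{eq:check}
1+\lambda+\chi_ca_b\ge2\chi_b,\qquad c\lambda<\chi_ca_c,\qquad \epsilon_0\le\tfrac12,\qquad \gamma_0\beta_b\ge\lambda a_b.
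\end{equation}

For $c=3$ we have $a_2=2-\sqrt2$, $a_3=3-\sqrt6$, $\chi_2=1/\sqrt2$ and $\chi_3=\sqrt6/4$. Hence $0.0602<\lambda<0.0603$ and $\chi_3a_2>0.3587$. The first inequality holds because $1.4189>\sqrt2$, and the second because $3\lambda<1/4$. Finally $\epsilon_0<0.337$, $\gamma_0>0.64$ and $\lambda a_2/\beta_2<0.59$.

For $c\ge4$ the first inequality holds because $2\chi_b\le\sqrt{3/2}<5/4$. As $x^2\beta_x$ decreases,
\[
\lambda a_b=\int_b^c\beta_x\,\mathrm dx\le\frac bc\,\beta_b,\qquad\text{so}\qquad \lambda\le\frac{\chi_ba_b}{bc}<\frac{0.338}{bc}.
\]
Thus $c\lambda<1/4$ and $\lambda<0.03$. Using $\chi_b/\chi_c=b/\sqrt{b^2-1}<1.061$ and $a_b<0.551$, we get
\[
(1+\lambda)\epsilon_0\le1.03\cdot\frac32\cdot\frac{\chi_b}{\chi_c}\cdot\frac{a_b}{c}<\frac1c.
\]
Hence $\epsilon_0\le1/2$ and $\gamma_0\ge b/c$, which proves \eqref{eq:check}.
\end{proof}

\begin{corollary}\label{cor:cr}
For the complementary root fuzzifier with $m=2$,
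\[
\tau^*(t,2)=\frac{\sqrt2-1}{2},\qquad
\tau^*(t,c)=1-\frac{c-\sqrt{c(c-1)}}{c-1-\sqrt{(c-1)(c-2)}}\quad\text{for all }c\ge3.
\]
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:two} and~\ref{thm:sparse}.
\end{proof}

For $c=2,4,6$ these thresholds are approximately $0.207$, $0.027$ and $0.010$. The local thresholds $1/\kappa$ are approximately $0.207$, $0.077$ and $0.048$. Between the two values, the data sets of Proposition~\ref{prop:examples}(b) have a uniform solution that is a strict local minimiser but not a global one.

Theorem~\ref{thm:sparse} covers all exponential and complementary root fuzzifiers, and the quadratic fuzzifiers with $m<1$. In the notation of its proof $1/\kappa\sim\delta/(\alpha c)$, so $\tau^*(t,c)\sim1/(c\kappa)$. Summing \eqref{eq:eta} over the clusters gives $\theta\ge\eta_c\zeta_c$. The first bound of Theorem~\ref{thm:general} is therefore of the optimal order $c^{-2}$ for these fuzzifiers, without any Euclidean structure.

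\subsection{The asymptotic threshold for the power fuzzifier}

The power fuzzifier is not origin-sparse. Its local threshold $(m-1)/(2m)$ does not depend on $c$, but its global threshold does.

\begin{theorem}\label{thm:power}
For $t(u)=u^m$ with $m>1$,
\[
\lim_{c\to\infty}c\,\tau^*(t,c)=\min\Big\{\tfrac12,\ (m-1)\big(1-2^{-1/(m-1)}\big)\Big\}.
\]
\end{theorem}

\begin{proof}
Put $\nu=1/(m-1)$ and $G(r)=\min\{1-1/r,\ (1-r^{-\nu})/\nu\}$, so that the claimed limit is $G(2)$. A bar denotes an average over the $c$ clusters, and we use the rescaled weights $g_i=(cu_i)^m$. For squared distances $\delta_i=\|\bz-\bv_i\|^2$ to given centres, H\"older's inequality gives the usual reformulation of FCM \cite{hathaway1995}:
\[
\min_u\overline{g\delta}=\Phi(\delta):=\big(\overline{\delta^{-\nu}}\big)^{-1/\nu}.
\]
If all $\delta_i>0$, the minimum is attained only at $g_i=(\Phi/\delta_i)^{1+\nu}$. Otherwise $\Phi=0$. Thus $\min J=na_c\min_{\bv_1,\dots,\bv_c}\E\Phi$, while $J(\U^*)=na_c\E d$.

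\emph{Upper bound.} Fix $y\in(G(2),1)$ and take a centred regular simplex of $n=\lfloor c/y\rfloor$ unit vectors. Then $\mu=1/(n-1)$, so $c\mu\to y$. The squared edge length is $\ell=2n/(n-1)$. Place $k$ centres at distinct vertices and the others at the origin. Then
\[
\E\Phi=\Big(1-\frac kn\Big)\Big[1-\frac kc(1-\ell^{-\nu})\Big]^{-1/\nu}.
\]
For $k=c$ this tends to $2(1-y)$. For $k=1$ it is $1+[(1-2^{-\nu})/\nu-y]/c+o(1/c)$. One of the two is below $\E d=1$ for all large $c$. Hence $\limsup c\tau^*\le G(2)$.

\emph{Lower bound.} With $\theta_m=\min\{1,m-1\}$ we have
\begin{equation}\label{eq:hell}
f^m-1-m(f-1)\ge\theta_m(f^{m/2}-1)^2\qquad\text{for }f\ge0.
\end{equation}
Indeed, for $m\le2$ this reads $(2-m)f^m+2(m-1)f^{m/2}\ge mf$, and for $m\ge2$ it reads $2f^{m/2}+m-2\ge mf$. Both are weighted AM--GM inequalities.

Fix $\varepsilon\in(0,1)$, and put $r=1+(1-\varepsilon)^2$ and $L=(2/\varepsilon^2)^{1+\nu}$. Suppose that $c\mu<(1-\varepsilon)^2G(r)$ and $c\ge4L/(\varepsilon^2\theta_m)$. Then $\mu\le\varepsilon^2\theta_m/(4L)$. The function $J$ is continuous, so it has a global minimiser. Suppose that some global minimiser $\U$ differs from $\U^*$. Choose optimal centres $\bv_i$ for it, and put $\rho_i=\|\bv_i\|^2$. Each column of $\U$ is optimal for these centres. Hence not all $\rho_i$ vanish, and
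\[
B:=\min\{1,\ \Phi(1+\rho)-1\}>0.
\]

Split the objects into three sets. Let $A_1$ be the set where $\min_i\delta_i<\varepsilon^2d$. Let $A_2$ be the set of the remaining objects where $\Phi\ge2d$, and let $\Omega$ be the rest. On $\Omega$ we have $g_i\le L$. Put $\tilde g_i=g_i1_\Omega$ and $Y=\E[(\bar g-1)1_\Omega]$. Lemma~\ref{lem:basic}(b) with $\zeta=1$, together with \eqref{eq:hell}, gives
\[
\overline{\cV(\tilde g)}\le(4L/\theta_m)\big(Y+\Prb(A_1\cup A_2)\big).
\]
By \eqref{eq:rayleigh}, $2\E[\tilde g_i\langle\bz,\bv_i\rangle]\le\varepsilon\rho_i\E\tilde g_i+\mu\cV(\tilde g_i)/\varepsilon$. We expand $\delta_i=d+\rho_i-2\langle\bz,\bv_i\rangle$ and use $\bar g\ge1$ and $d\ge1$ to obtain
\begin{align*}
\E[(\Phi-d)1_\Omega]&\ge(1-\varepsilon)\,\E\big[\big(\overline{g(1+\rho)}-1\big)1_\Omega\big]-\varepsilon\Prb(A_1\cup A_2)\\
&\ge(1-\varepsilon)B\,\Prb(\Omega)-\varepsilon\Prb(A_1\cup A_2).
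\end{align*}
On $A_2$ we have $\Phi-d\ge1\ge(1-\varepsilon)B+\varepsilon$, and on $A_1$ we have $\Phi-d\ge-d$. With $W=\E[d1_{A_1}]\ge\Prb(A_1)$, it follows that
\begin{equation}\label{eq:powerfinal}
\E(\Phi-d)\ge(1-\varepsilon)B-(1+\varepsilon)(1+B)W.
\end{equation}

Let $k$ be the number of centres with $\|\bv_i\|\ge1-\varepsilon$. If $\delta_i<\varepsilon^2d$, then $\bv_i$ is one of them, and $\langle\bz,\bv_i/\|\bv_i\|\rangle^2\ge(1-\varepsilon^2)d$. By \eqref{eq:rayleigh}, $W\le k\mu/(1-\varepsilon^2)$. If $k=0$, the right side of \eqref{eq:powerfinal} is therefore positive.

For $k\ge1$, consider $h(x)=1-[1-x(1-r^{-\nu})]^{1/\nu}$ on $[0,1]$. It vanishes at $0$ and is either convex or concave. So $h(x)\ge x\min\{h'(0),h(1)\}=xG(r)$. Since $\Phi$ is monotone and $G(r)\le1/2$,
\[
\frac{B}{1+B}=\min\Big\{\frac12,\ 1-\frac1{\Phi(1+\rho)}\Big\}\ge\min\Big\{\frac12,\ h(k/c)\Big\}\ge\frac kc\,G(r)>\frac{k\mu}{(1-\varepsilon)^2}\ge\frac{1+\varepsilon}{1-\varepsilon}\,W.
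\]
The right side of \eqref{eq:powerfinal} is again positive. In both cases $J(\U)>J(\U^*)$, a contradiction. Hence $\liminf c\tau^*\ge(1-\varepsilon)^2G(r)$, and we let $\varepsilon\to0$.
\end{proof}

The limit equals $1/2$ for all $m\ge2$. By \eqref{eq:hell} we have $\theta\ge\theta_m$, so the second bound of Theorem~\ref{thm:general} has the optimal order $1/c$ for the power fuzzifier.

\section{Conclusion}\label{sec:conclusion}

One leading eigenvalue, together with the smallest diagonal entry of $\K$, can certify that no fuzzy partition improves on the uniform one. For two clusters and fuzzifiers satisfying \eqref{eq:P}, the best constant in this certificate is the constant $1/\kappa$ of Costa and Thompson. For many clusters and each of the four standard fuzzifier families, it is smaller by a factor of order $c$.

The results have some limitations. The threshold $\tau^*$ describes the worst case, so a particular data set may collapse globally above it. We have not determined $\tau^*(t,2)$ when \eqref{eq:P} fails. For $c\ge3$ the power fuzzifier is treated sharply only in the limit, and $c_0(t)$ is explicit only in Corollary~\ref{cor:cr}, although Lemma~\ref{lem:peel} can be tested for any given $t$ and $c$. Finally, our statements concern the minimisers of the objective. They do not say that an iterative algorithm reaches them from every initialisation.

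\appendix
\section{Proof of condition (P) for the standard fuzzifiers}\label{app:P}

\begin{proposition}
Condition \eqref{eq:P} holds for the quadratic fuzzifier with $0<m\le1$, and for the power and complementary root fuzzifiers with $1<m\le2$.
\end{proposition}

\begin{proof}
By symmetry we may take $u=(1+y)/2$ with $0\le y\le1$. Write $\Sigma=(t(u)+t(1-u))/(2\zeta_2)$ and $\xi=(t(u)-t(1-u))/(2\zeta_2)\ge0$.

\textbf{Quadratic fuzzifier.} Here $1/\kappa=m(2-m)/4\le1/4$, $\xi=2y/(2-m)$ and $\Sigma=1+my^2/(2-m)$. So $\Sigma=1+\xi^2/\kappa$.

\textbf{Power fuzzifier.} Here $1/\kappa=(m-1)/(2m)\le1/4$, and $\Sigma$ and $\xi$ are the even and odd parts of $(1+y)^m$. For $j\ge2$ the coefficient $\binom mj$ is non-negative if $j$ is even and non-positive if $j$ is odd. Hence $\xi\le my$ and $\Sigma\ge1+\binom m2y^2\ge1+\xi^2/\kappa$.

\textbf{Complementary root fuzzifier.} Here $1/\kappa=(m-1)(2^{1/m}-1)/2\le(m-1)/(2m)\le1/4$. Let $A$ and $B$ be the even and odd parts of $(1+y)^{1/m}$. Then $\Sigma-1=(1-A)/(2^{1/m}-1)$ and $\xi=B/(2^{1/m}-1)$. So we need $1-A\ge(m-1)B^2/2$. Both sides vanish at $y=0$, and $B'>0$. It therefore suffices to show that $-A'/B'\ge(m-1)B$ on $(0,1)$. With $y=\tanh h$, concavity of $\tanh$ on $[0,\infty)$ and the bound $A\le1$ give
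\[
-\frac{A'}{B'}=\tanh\frac{(m-1)h}{m}\ge(m-1)\tanh\frac hm=(m-1)\frac BA\ge(m-1)B.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{hathaway1989} R.~J. Hathaway, J.~W. Davenport, J.~C. Bezdek, Relational duals of the $c$-means clustering algorithms, Pattern Recognition 22 (1989) 205--212.

\bibitem{kaufman1990} L. Kaufman, P.~J. Rousseeuw, Finding Groups in Data: An Introduction to Cluster Analysis, Wiley, 1990.

\bibitem{winkler2011} R. Winkler, F. Klawonn, R. Kruse, Fuzzy $c$-means in high dimensional spaces, International Journal of Fuzzy System Applications 1 (2011) 1--16.

\bibitem{tiwari2026} P. Tiwari, P. Rathore, Fuzzy e-means: fuzzy $c$-means on large data with moving-average mini-batch updates, arXiv:2611.29241 (2026).

\bibitem{yu2004} J. Yu, Q. Cheng, H. Huang, Analysis of the weighting exponent in the FCM, IEEE Transactions on Systems, Man, and Cybernetics, Part B 34 (2004) 634--639.

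\bibitem{costa2026} E. Costa, J.~R.~J. Thompson, Spectrally tuned bandwidth selection for kernel fuzzy relational clustering, arXiv:2607.03117 (2026).

\bibitem{rose1990} K. Rose, E. Gurewitz, G.~C. Fox, Statistical mechanics and phase transitions in clustering, Physical Review Letters 65 (1990) 945--948.

\bibitem{felix2026} F.~J. Felix Arredondo, M.~A. Ucan Puc, C. Astengo Nouguez, K-means as the zero-temperature limit of normalized RBF assignments: rates, trajectories, and exact recovery with Entmax, arXiv:2603.04625 (2026).

\bibitem{klawonn2003a} F. Klawonn, F. H\"oppner, What is fuzzy about fuzzy clustering? Understanding and improving the concept of the fuzzifier, in: Advances in Intelligent Data Analysis V, Springer, 2003, pp. 254--264.

\bibitem{klawonn2003b} F. Klawonn, F. H\"oppner, An alternative approach to the fuzzifier in fuzzy clustering to obtain better clustering results, in: Proceedings of the 3rd EUSFLAT Conference, 2003.

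\bibitem{zha2001} H. Zha, X. He, C. Ding, M. Gu, H.~D. Simon, Spectral relaxation for $K$-means clustering, in: Advances in Neural Information Processing Systems 14, 2001, pp. 1057--1064.

\bibitem{hathaway1995} R.~J. Hathaway, J.~C. Bezdek, Optimization of clustering criteria by reformulation, IEEE Transactions on Fuzzy Systems 3 (1995) 241--245.

\end{thebibliography}
\end{document}
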